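\documentclass[10pt]{article}
\usepackage{times,amsmath,amsthm,amsfonts,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\ints}{\mathbb{Z}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\gauss}{\mathbb{G}}
\newcommand{\dy}{\mathbb{D}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\lead}[1]{\par\medskip\noindent\textbf{#1.}}

\begin{document}

\title{Table-Free Digit Serial Methods with Applications to Elementary and Special Functions\\ {\large\it (one digit per step on a linear array)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
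\maketitle

\begin{abstract}
We show that the exponential, logarithm, and trigonometric functions have digit serial methods that need no table of constants.
Consider any real elementary function whose arguments are scaled to $[-1,1]$ and whose defining expression has no singularity there.
One fixed row of identical finite-state cells, connected only to their neighbors, reads one signed digit of each argument and emits one signed digit of the result at every step, with constant delay and to unlimited precision.
So $n$ digits cost $n+O(1)$ steps and $O(n)$ bits of storage.
The arithmetic-geometric mean takes order $n\log n$ steps on such an array, and CORDIC needs order $n^2$ bits of constants.
The same result holds for entire holonomic functions with Gaussian rational Taylor coefficients, away from the nonzero singular points of their differential equations.
As a corollary, the decimal digits of $\pi$ are generated in real time by a one-dimensional cellular automaton.
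The results are asymptotic, and the cells are large.
\end{abstract}

\section{Introduction}

Let $V$ be the value of a function at a real argument.
A digit serial method (DSM) produces $V$ one digit at a time, most significant digit first.
Ferguson, Bingham, Erk\"ok, Harrison, and Leslie-Hurd~\cite{dsm} analyze DSM that select each digit from a proxy for the current error.
For division and square root the proxy comes from an exact partial remainder, so a few registers and a seed table of fixed size serve every precision.
The classical DSM for transcendental functions, such as CORDIC~\cite{volder,mullerbook}, are different: to deliver $n$ digits they read $\Theta(n)$ precomputed constants of $\Theta(n)$ bits each.
It is natural to ask whether these constants are necessary.

We show that they are not.
Our machine is the linear array, a row of identical finite-state bit slices with nearest-neighbor wiring, on which Atrubin~\cite{atrubin} multiplied integers in real time.
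Theorem~\ref{thm:main} states that every real elementary function has a real-time DSM on such an array, provided its defining expression is nonsingular on the range of the arguments.
The array starts blank, does not know the precision, and receives the arguments digit by digit.
The theorem also covers entire holonomic functions with Gaussian rational Taylor coefficients, away from the nonzero roots of the leading coefficient of their differential equation.
It therefore applies to the error function and to the Bessel functions of integer order.

The main work is to compute $n$ bits of such a function in $O(n)$ steps, which is the cost of a bounded number of multiplications on the array.
We construct an approximation whose numerator and denominator have only $O(n)$ bits, and which is the \emph{exact} value of a program with $O(1)$ registers and $O(n/\log n)$ arithmetic instructions.
By the Residue Theorem~\ref{thm:residue}, the array can run such a program modulo many small primes at once, at a cost of $O(\log n)$ steps per instruction however long the operands are.
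For the logarithm the program is a sum of series.
For holonomic functions it is supplied by the Product Theorem~\ref{thm:product}.
Theorem~\ref{thm:online} turns linear time into real time.

On-line multiplication and division are classical~\cite{trivedi}, and real-time generation of every real algebraic number by a cellular automaton is proved in~\cite{careals}.
For the elementary transcendental functions, the best table-free bound on a linear array that we know of is $O(n\log n)$ steps.
It comes from Brent's arithmetic-geometric mean algorithms~\cite{brentagm}, which use $\Theta(\log n)$ full-length multiplications; see~\cite{flint} for a current account of table-based and table-free methods.
Two-dimensional circuits can be faster than linear arrays~\cite{okabe}, and we claim no improvement for them or for sequential bit complexity.

Several ingredients are known.
Cutting an argument into pieces of geometrically increasing length is the bit-burst method~\cite{brentmp,chudnovsky,hoeven}.
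Series have been summed in modular arithmetic to save depth~\cite{bch} and space~\cite{cheng}.
We also use Garner's reconstruction~\cite{garner}, the three-register identity of Ben-Or and Cleve~\cite{benor}, and geometrically growing epochs of the kind used for on-line multiplication in~\cite{fischerstockmeyer}.

\section{Linear Arrays}\label{sec:arrays}

We first fix the machine and its basic operations.\footnote{Notation: $\iota\equiv\sqrt{-1}$, $\gauss\equiv\ints[\iota]$, and $\dy_m\equiv 2^{-m}\gauss$ is the set of complex numbers with $m$ fraction bits. Matrix norms are operator norms. Constants implied by $O(\cdot)$ may depend on the function and its domain, but not on the argument or the precision.}

\begin{defn}
A \emph{linear array} consists of cells $0,1,2,\ldots$ with a common finite set of states.
In one step, each cell $c\ge1$ takes a new state determined by the states of cells $c-1,c,c+1$, according to a rule independent of $c$.
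Cell $0$ sees an input symbol in place of a left neighbor, and its new state determines an output symbol.
A blank cell between blank cells stays blank.
A \emph{controlled array} is defined in the same way, except that every cell may also consult the state of cell $0$.
\end{defn}

\begin{defn}\label{def:rt}
A \emph{real-time DSM} for $f:[-1,1]^s\to\reals$, with \emph{delay} $\delta$, is a linear array that starts blank and in step $i$ reads $x_i\in\{-1,0,1\}^s$ and emits $v_i\in\{-1,0,1\}$.
For every input sequence, the quantities
\[
X\equiv\sum_{j\ge1}x_j2^{-j},\quad V\equiv2^{-\delta}f(X),\quad H_i\equiv\sum_{j\le i}v_j2^{-j},\quad T_i\equiv2^i(V-H_i)
\]
must satisfy $\abs{T_i}\le1$ for all $i$.
\end{defn}

Following~\cite{dsm}, we call $H_i$ the head and $T_i$ the tail.
A real-time DSM is a finite object, so it contains no table that grows with the precision.
After $n$ steps it has used at most $n$ cells.

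\lead{Removing the control} Controlled arrays are easier to program, and the control can be eliminated by standard arguments~\cite{cole,seiferas}.

\begin{lem}\label{lem:speed}
(a) A controlled array can be simulated by a linear array in which cell $c$ performs step $t$ at time $2t+c-1$.

(b) Suppose that, for a constant $K$, a controlled array reads its $i$th input in step $K(i-1)+1$ and emits its $i$th output in step $Ki$.
Then some linear array does both in step $i$.
\end{lem}
\begin{proof}
(a) Each cell remembers its last two simulated states and the state of cell $0$ that it used most recently.
It acts immediately after its left neighbor has acted.
When cell $c$ is to perform step $t$, its left neighbor has just performed step $t$ and its right neighbor has performed step $t-1$.
All the states it needs are therefore visible.

(b) Apply (a) and merge each $2K$ consecutive cells into one.
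Information moves at most $2K$ cells in $2K$ steps, so the merged array performs $2K$ steps in one.
\end{proof}

\lead{Basic operations} We regard the state of a controlled array as a fixed number of \emph{tracks}.
In one step a track can be cleared, copied to another track, or shifted by one cell.
Two tracks simulate a tape, so the array simulates a multitape Turing machine in $O(1)$ steps per move.
Operands are kept on such tapes, and the leading $m$ bits of an operand can be fetched in $O(m)$ steps.

Integers of $m$ bits can be multiplied in $O(m)$ steps~\cite{atrubin}.
Division with remainder also takes $O(m)$ steps, because Newton's iteration reduces it to $O(1)$ multiplications at each of a geometric sequence of lengths~\cite[\S4.3.3]{knuth}.

\begin{defn}
A function $f$ analytic near $z_0\in\cplx^s$ is \emph{linear-time at $z_0$} if there are a neighborhood $U$ of $z_0$ and a controlled array that, given $n$ and $z\in U\cap\dy_n^s$, computes $f(z)$ with error at most $2^{-n}$ in $O(n)$ steps.
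\end{defn}

Increasing $n$ by a constant factor is harmless.
We therefore assume, whenever convenient, that $n$ is a sufficiently large power of two.

\begin{lem}\label{lem:closure}
Rational functions over $\rats(\iota)$ are linear-time where their denominators do not vanish.
Compositions and partial derivatives of linear-time functions are linear-time.
If $G$ is linear-time at $(z_0,w_0)$, with $G=0$ and $\partial G/\partial w\ne0$ there, then the local solution $w(z)$ of $G(z,w)=0$ is linear-time at $z_0$.
\end{lem}
\begin{proof}
Analytic functions are locally Lipschitz, so $O(1)$ guard bits suffice for rational functions and compositions.
A partial derivative is obtained from a difference quotient with increment $2^{-n-O(1)}$ and function values accurate to $2n+O(1)$ bits.

For the last claim, suppose that $z$ is near $z_0$ and $\abs{w-w(z)}\le2^{-m}$.
One Newton step, with $z$ and all intermediate results kept to $2m$ fraction bits, takes $O(m)$ steps and leaves an error $O(2^{-2m})$.
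This is at most $2^{-\lceil 3m/2\rceil}$ once $m$ is at least some constant $m^*$.
On a small neighborhood of $z_0$, one fixed starting value is within $2^{-m^*}$ of $w(z)$.
The costs of the Newton steps grow geometrically, so their sum is $O(n)$.
\end{proof}

\section{DSM Using a Taylor Proxy}\label{sec:online}

A DSM needs a proxy for its tail that can be updated in a bounded number of steps.
We take the proxy from a linearization of $f$, which a background computation renews from time to time.

\begin{thm}\label{thm:online}
Let $f:[-1,1]^s\to\reals$ be twice continuously differentiable.
Suppose that a controlled array computes $f$ at any point with $n$ fraction bits, with error at most $2^{-n}$, in $O(n)$ steps.
Then $f$ has a real-time DSM.
\end{thm}

\begin{algorithm}[t]
\caption{DSM using a Taylor proxy.}\label{alg:online}
\begin{algorithmic}[0]
\Procedure{DSM\_Taylor}{$x_1,x_2,\ldots$}
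\State $R_0:=0$
\For{$e:=0,1,2,\ldots$}
\State start computing $F_e$, $G_e$, $E_e$ in the background
\For{$i:=n_e+1,\ldots,n_{e+1}$}
\State \{\textbf{Invariant}: $Y_{i-1}=H_{i-1}+R_{i-1}/2^{i-1}$\}
\State $W_i:=2R_{i-1}+G_{e-1}\cdot x_i+(\text{if $i=n_e+1$ then $2^iE_{e-1}$ else $0$})$
\State $v_i:=$ an integer within $5/8$ of $W_i$
\State $R_i:=W_i-v_i$
\EndFor
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}
Let $\epsilon\equiv2^{-12}$.
Choose $\delta$ so that the supremum norms of $g\equiv2^{-\delta}f$ and of all entries of its gradient and Hessian add up to at most $\epsilon$.
Write $X_i\equiv\sum_{j\le i}x_j2^{-j}$.
Define $n_e\equiv0$ for $e\le0$ and $n_{e+1}\equiv\floor{5n_e/4}+1$ for $e\ge0$.
Three applications of $n_{e+1}\le5n_e/4+1$ give
\begin{equation}\label{eq:epoch}
n_{e+1}\le2n_{e-2}+4 .
\end{equation}
\emph{Epoch} $e\ge0$ consists of the indices $n_e<i\le n_{e+1}$.

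\lead{The proxy} Put $\xi_e\equiv X_{n_e}$.
Let the number $F_e$ and the vector $G_e$ have $O(n_e+1)$ fraction bits and satisfy
\[
\abs{F_e-g(\xi_e)}\le\epsilon4^{-n_e},\qquad \norm{G_e-\nabla g(\xi_e)}_1\le\epsilon2^{-n_e}.
\]
For $e\le0$ we take $F_e=0$ and $G_e=0$.
For $e\ge1$ both can be computed from $\xi_e$ in $O(n_e)$ steps, the gradient by difference quotients with increment $2^{-n_e}$.
The points used lie in the cube because $\norm{\xi_e}_\infty\le1-2^{-n_e}$.

Define $Y_0\equiv0$ and, for $i$ in epoch $e$,
\[
Y_i\equiv F_{e-1}+G_{e-2}\cdot(\xi_e-\xi_{e-1})+G_{e-1}\cdot(X_i-\xi_e).
\]
With $h\equiv2^{-n_{e-2}}$, the convex hull of $\xi_{e-2},\xi_{e-1},\xi_e,X_i$ has diameter at most $h$ in the maximum norm.
On this hull, $\nabla g$ differs from each of $G_{e-2}$ and $G_{e-1}$ by at most $2\epsilon h$.
Hence $\abs{Y_i-g(X_i)}\le5\epsilon h^2\le80\epsilon2^{-i}$, by~\eqref{eq:epoch}.
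Since $\abs{g(X_i)-V}\le\epsilon2^{-i}$ and $\abs V\le\epsilon$,
\begin{equation}\label{eq:proxy}
\forall i\ge0:\ \abs{Y_i-V}\le2^{-i}/32 .
\end{equation}

\lead{The digits} Let $E_e\equiv F_e-F_{e-1}-G_{e-2}\cdot(\xi_e-\xi_{e-1})$.
For $i$ in epoch $e$, the difference $Y_i-Y_{i-1}$ equals $2^{-i}G_{e-1}\cdot x_i$, plus $E_{e-1}$ if $i=n_e+1$.
So in Algorithm~\ref{alg:online} we have $W_i=2R_{i-1}+2^i(Y_i-Y_{i-1})$, and the invariant holds.
Digit selection ensures $\abs{R_i}\le5/8$.
By~\eqref{eq:proxy},
\[
\abs{v_i}\le\floor{5/4+3/32+5/8}=1\quad\text{and}\quad\abs{T_i}\le5/8+1/32<1 .
\]

\lead{The inner loop} The entries of $G_{e-1}$ and the number $2^{n_e+1}E_{e-1}$ have magnitude less than $1$.
Store each in sign-magnitude form, with fraction bit $c$ in cell $c$.
Store $R_i$ as $\sum_{c\ge0}\rho_c2^{-c}$, with integers $\rho_c$ satisfying $\abs{\rho_c}\le s+3$ for $c\ge1$.

To form $W_i$, shift by one place, so that position $0$ receives $2\rho_0+\rho_1$.
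Add at most $s+1$ signed bits in each position $c\ge1$, obtaining $\abs{\sigma_c}\le2s+4$.
Replace $\sigma_c$ by $(\sigma_c\bmod2)+\floor{\sigma_{c+1}/2}$, and add $\floor{\sigma_1/2}$ to position $0$.
This restores the bound $s+3$, and $\rho_0$ is bounded because $W_i$ is.
A fixed number of leading positions determine $W_i$ to within $1/8$.
Rounding their value to the nearest integer gives $v_i$, which is subtracted from $\rho_0$.
All of this takes $O(1)$ steps.

\lead{The background} The input digits are recorded on a track, which is copied at the start of each epoch.
During epoch $e$, other tracks are used to compute $F_e$, $G_e$, $2^{n_{e+1}+1}E_e$, and the length of the next epoch in unary.
This takes $O(n_e+1)$ steps, and the epoch has at least $(n_e+1)/4$ digits.
If we allow a sufficiently large constant number $K$ of steps per digit, the results are ready in time and are handed over by copying tracks.
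Lemma~\ref{lem:speed}(b) completes the proof.
\end{proof}

The $O(n)$ bits of storage cannot be reduced by more than a constant factor.
The following is a quantitative form of Muller's observation~\cite{mulleronline} that smooth functions computed on-line by finite automata are affine.

\begin{thm}\label{thm:lower}
Let $f:[-1,1]\to\reals$ be twice continuously differentiable and not affine, and fix $\delta$.
A deterministic device that reads $x_i$ and emits $v_i$ in step $i$, and achieves $\abs{T_n}\le1$ on all inputs, needs $n/2-O(1)$ bits of writable storage, whatever read-only tables it has.
\end{thm}
\begin{proof}
Let $g\equiv2^{-\delta}f$, and choose an interval $I$ on which $\abs{g''}\ge\gamma>0$.
Let $i<n$ and $h\equiv2^{-i-1}$.
Continue an $i$-digit prefix of value $\xi$ in two ways, by $0,0,0,\ldots$ and by $1,0,0,\ldots$.
The first $i$ outputs agree, so the state after step $i$ determines $g(\xi+h)-g(\xi)$ to within $2^{1-n}$.
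There are $\Omega(2^i)$ values $\xi$ with $[\xi,\xi+h]\subseteq I$, and their differences $g(\xi+h)-g(\xi)$ are at least $\gamma2^{-2i-1}$ apart.
For a suitable $i=n/2-O(1)$ this spacing exceeds $2^{2-n}$, so the states are distinct.
\end{proof}

\section{Residue Technique}\label{sec:residue}

In Sections~\ref{sec:residue} to~\ref{sec:holonomic} the precision is $n=2^b$.

\begin{defn}
A \emph{program} is a list of instructions acting on registers that hold rational numbers, initially $0$.
An instruction assigns to a register either the sum, difference, or product of two registers, or a constant $c/c'$ with integers $\abs c\le n$ and $1\le c'\le n$.
The \emph{value} of the program is the final content of its first register.
\end{defn}

With $O(1)$ registers, an instruction is written with $O(b)$ bits.
There is no restriction on the lengths of intermediate results.

\begin{thm}[Residue Theorem]\label{thm:residue}
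Fix a positive integer $C$.
Given a program with at most $C$ registers and $Cn/b$ instructions, whose value is an integer $Z$ with $\abs Z\le2^{Cn}$, a controlled array computes $Z$ in binary in $O(n)$ steps.
\end{thm}
\begin{proof}
By appending $O(n/b)$ instructions that add $2^{Cn}$, to be subtracted at the end, we may assume $0\le Z\le2^{Cn+1}$.

\lead{Primes} By Chebyshev's estimates there is a constant $C'$ such that the primes $p_1,\ldots,p_L$ in $(n,C'n]$ have product greater than $2^{Cn+1}$, and $L=O(n/b)$.
Fischer~\cite{fischer} constructed a linear array whose output in step $t$ tells whether $t$ is prime.
Run it for $C'n$ steps beside a binary counter, pausing as needed.
Write each $p_\ell$ into its own \emph{block} of $C''b$ consecutive cells, where $C''$ is a large constant.
Number the primes in the order of their blocks.
Increments cost $O(1)$ steps on average and each block costs $O(b)$, so the total is $O(n)$.

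\lead{Rounds} A \emph{round} has two parts.
First, each block performs $O(1)$ arithmetic operations, including divisions with remainder, on $O(1)$ integers of $O(b)$ bits that it holds.
By Lemma~\ref{lem:speed}(a) the blocks can do this simultaneously and independently in $O(b)$ steps, each using its first cell as cell $0$.
The central control only starts them and waits.
Second, one track is shifted right and another left by the length of a block.
This passes words between adjacent blocks, and between the first block and the control.
A round takes $O(b)$ steps, so it suffices to use $O(n/b)$ rounds.

\lead{Evaluation} Send the instructions through the blocks, one per round.
Block $\ell$ executes them modulo $p_\ell$, holding each register as a numerator and a denominator.
Every denominator is congruent to a product of integers in $[1,n]$, and so is nonzero modulo $p_\ell$.
All blocks finish within $O(n/b)$ rounds.
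One inversion by Fermat's little theorem, which takes $O(b)$ rounds, then gives $z_\ell\equiv Z\bmod p_\ell$.

\lead{Mixed-radix digits} Write $Z=\sum_\ell d_\ell P_\ell$, where $P_\ell\equiv p_1\cdots p_{\ell-1}$ and $0\le d_\ell<p_\ell$.
Shifting all the primes to the right lets block $\ell$ accumulate $P_\ell\bmod p_\ell$ in $L$ rounds, after which it inverts this residue.

Next the pairs $(d_j,p_j)$ travel to the right in the order $j=1,2,\ldots$.
Block $\ell$ starts with $(\sigma,\tau)=(0,1)$.
On receiving $(d_j,p_j)$, it forwards the pair and replaces $(\sigma,\tau)$ by $(\sigma+d_j\tau,\ p_j\tau)$ modulo $p_\ell$.
After the pair with $j=\ell-1$, it computes
\[
d_\ell=(z_\ell-\sigma)P_\ell^{-1}\bmod p_\ell
\]
and sends $(d_\ell,p_\ell)$ behind the others.
Block $\ell$ forwards pair $j$ in round $\ell+j-1$ and sends its own pair in round $2\ell-1$.

\lead{Binary digits} Let $Z_{L+1}\equiv0$ and $Z_\ell\equiv d_\ell+p_\ell Z_{\ell+1}$, so that $Z_1=Z$.
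Block $\ell$ receives the radix-$n$ digits of $Z_{\ell+1}$ from the right, least significant first, and sends those of $Z_\ell$ to the left.
It needs only a carry, which starts at $d_\ell$ and stays below $p_\ell$.
The digits of $Z$ leave the first block within $L+O(n/b)$ rounds.
\end{proof}

Call a family of programs \emph{short} if they use $O(1)$ registers and $O(n/b)$ instructions, and can be written down in $O(n)$ steps.
Complex numbers and matrices of fixed size occupy $O(1)$ registers.
A bounded element of $\dy_m$, or the number $2^m$, can be loaded with $O(m/b+1)$ instructions by Horner's rule in radix $n$.
Theorem~\ref{thm:residue} and a division give the following.

\begin{cor}\label{cor:residue}
If $P$ and $Q\ne0$ are Gaussian integers of $O(n)$ bits that are values of short programs, then $P/Q$ can be computed with error at most $2^{-n}$ in $O(n)$ steps.
\end{cor}

\section{DSM for the Logarithm}\label{sec:log}

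We multiply the argument by short factors until it is close to $1$, and add up the logarithms of the factors.
There are $\Theta(\log n)$ series to sum.
However, they have a common denominator of $O(n)$ bits, so a single reconstruction serves them all.

\begin{thm}\label{thm:log}
The principal logarithm is linear-time at $1$.
\end{thm}
\begin{proof}
Let $y\in\dy_n$ with $\abs{y-1}\le1/4$.
Put $m_0\equiv\floor{b/8}$, which we may assume is at least $8$, and $m_k\equiv2^km_0$.
Let $r$ be least with $m_r\ge n$.
We choose $x_0,\ldots,x_{r-1}$ with
\begin{equation}\label{eq:xk}
x_k\in\dy_{5m_k}\quad\text{and}\quad\abs{x_k}\le2^{-m_k}.
\end{equation}

\lead{The first factor} Let $M\equiv2^{m_1+2}\le4n^{1/4}$.
Using the Taylor series, find $z\in\dy_{m_1+6}$ with $\abs{z-\log y}\le1/(4M)$; this takes $b^{O(1)}$ steps.
Then $\abs z\le1/2$, and $x_0\equiv z/M$ satisfies~\eqref{eq:xk}.
Because $\abs{\log(1-x)+x}\le\abs x^2$ for $\abs x\le1/2$,
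\[
\abs{\log y+M\log(1-x_0)}\le\frac1{4M}+\frac{\abs z^2}{M}\le\frac1{2M}.
\]
Hence $y_1\equiv y(1-x_0)^M$ satisfies $\abs{y_1-1}\le1/M=2^{-m_1-2}$.
The power has $O(bn^{1/4})$ bits, so $y_1$ is computed exactly in $O(n)$ steps.

\lead{The other factors} Suppose $1\le k<r$ and $\abs{y_k-1}\le2^{-m_k-2}$.
Choose $x_k\in\dy_{5m_k}$ within $2^{-2m_k-3}$ of $y_k-1$, and define $y_{k+1}\equiv y_k(1-x_k)$.
Then $\abs{x_k}\le2^{-m_k-1}$, and
\[
\abs{y_{k+1}-1}\le\abs{y_k-1-x_k}+\abs{x_k}\abs{y_k-1}\le2^{-m_{k+1}-2}.
\]
The numbers $y_k$ are not formed in full.
We maintain the exact product $\prod_{1\le j<k}(1-x_j)$, which is bounded and has $O(m_k)$ bits, and multiply it by the leading $O(m_k)$ bits of $y_1$.
So $x_k$ costs $O(m_k)$ steps, and all the factors together cost $O(n)$.

\lead{The sum} Let $N_k\equiv\lceil2n/m_k\rceil$ and
\[
S\equiv M\sum_{j=1}^{N_0}\frac{x_0^j}{j}+\sum_{k=1}^{r-1}\sum_{j=1}^{N_k}\frac{x_k^j}{j}.
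\]
We have $\log y=\log y_r-M\log(1-x_0)-\sum_{k=1}^{r-1}\log(1-x_k)$.
Each series is truncated with error at most $2^{-2n}$, so
\[
\abs{\log y-S}\le2^{-n-1}+(M+r)2^{-2n}\le2^{-n}.
\]
A program for $S$ loads each $x_k$ in turn and adds the terms of its series to an accumulator.
Its length is
\[
\sum_{k<r}O(m_k/b+n/m_k)=O(n/b),
\]
since both sums are geometric, and it can be written down in $O(b)$ steps per instruction.

Because $m_kN_k\le3n$, the integer $Q\equiv2^{15n}N_0!$ clears the denominator of every term of $S$.
Because $N_0=O(n/b)$, this integer has $O(n)$ bits and is the value of a short program.
Apply Corollary~\ref{cor:residue} to $QS$ and $Q$.
\end{proof}

\begin{cor}\label{cor:exp}
The exponential is linear-time at every point of $\cplx$.
Every branch of the logarithm is linear-time at every nonzero point.
\end{cor}
\begin{proof}
We use Lemma~\ref{lem:closure} three times.
Solving $\log w=z$ gives $\exp$ on a neighborhood of $0$.
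The identity $\exp z=\exp(z/2^k)^{2^k}$, with $k$ fixed, gives $\exp$ near any point.
Solving $\exp w=z$ gives each branch of the logarithm.
\end{proof}

\section{Truncated Products}\label{sec:product}

For a general linear differential equation, the pieces of the argument contribute matrices that must be multiplied rather than added.
Truncating each factor separately gives a product of $\Theta(n\log n)$ bits, which is too long for Theorem~\ref{thm:residue}.
Most terms of the expanded product are negligible.
We discard them by a rule coarse enough that the sum of the remaining terms has a short program.

\begin{thm}[Product Theorem]\label{thm:product}
Fix positive integers $c$ and $d$.
Suppose we are given integers $m_0,\ldots,m_{r-1}$ in $[b,n]$ with $m_{k+1}\ge2m_k$.
For $0\le k<r$ and $j\ge0$, let $t_{k,j}$ be $d\times d$ matrices such that
\begin{enumerate}
\item[(i)] $\norm{t_{k,j}}\le2^{-jm_k}$;
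\item[(ii)] $j!\,t_{k,j}$ has entries in $\dy_{cjm_k}$;
\item[(iii)] given $k$ and an interval $J\subseteq[0,n/m_k]$, one can write down in $O(m_k+nb/m_k)$ steps a program for $\sum_{j\in J}t_{k,j}$ with $O(1)$ registers and $O(m_k/b+n/m_k)$ instructions.
\end{enumerate}
Let $M_k\equiv\sum_{j\ge0}t_{k,j}$.
Then $M_{r-1}\cdots M_0$ can be computed with error $O(2^{-n/2})$ in $O(n)$ steps.
\end{thm}
\begin{proof}
Let $\kappa(k)\equiv\min(k,r-1-k)$.
From $2^kb\le m_k\le2^{-(r-1-k)}n$ we obtain
\begin{equation}\label{eq:cost}
m_k/b+n/m_k\le2^{1-\kappa(k)}\,n/b .
\end{equation}
Factors far from both ends are therefore cheap, and we can afford to evaluate them many times.

\lead{The tree} Build a binary tree with leaves $0,\ldots,r-1$ in this order.
If $r=1$ it is a single leaf.
Otherwise the root separates the two halves of the list.
Within a half, group $a$ consists of the leaves with $2^a\le\kappa(k)+1<2^{a+1}$.
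Split off groups $0,1,2,\ldots$ one after another, and arrange each group as a balanced subtree.
The root of group $a$ has depth at most $a+2$, so leaf $k$ has depth
\begin{equation}\label{eq:depth}
e_k\le2\log_2(\kappa(k)+1)+2 .
\end{equation}

\lead{The truncation} For $\bj=(j_0,\ldots,j_{r-1})$ put
\[
t_\bj\equiv t_{r-1,j_{r-1}}\cdots t_{0,j_0}\quad\text{and}\quad\abs\bj\equiv\sum_kj_km_k .
\]
The required product is $\sum_\bj t_\bj$, and $\norm{t_\bj}\le2^{-\abs\bj}$.
Given $\bj$, assign an integer \emph{grade} to each node.
Leaf $k$ has grade $\floor{4^{e_k}j_km_k/n}$.
A node whose children have grades $g'$ and $g''$ has grade $\floor{(g'+g'')/4}$.

Regard a grade $g$ at depth $e$ as the amount $gn4^{-e}$.
The rule then adds up the numbers $j_km_k$ along the tree, rounding down to a multiple of $n4^{-e}$ at each node of depth $e$.
The total loss is less than $\sum_{e\ge0}2^en4^{-e}=2n$.
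So the set $\mathcal J$ of those $\bj$ for which the root has grade $0$ satisfies
\[
\{\bj:\abs\bj<n\}\subseteq\mathcal J\subseteq\{\bj:\abs\bj<2n\}.
\]
Let $S\equiv\sum_{\bj\in\mathcal J}t_\bj$.
By the first inclusion,
\[
\norm{M_{r-1}\cdots M_0-S}\le\sum_{\abs\bj\ge n}2^{-\abs\bj}\le2^{-n/2}\prod_k\bigl(1-2^{-m_k/2}\bigr)^{-1}=O(2^{-n/2}).
\]
For $\bj\in\mathcal J$, induction from the root shows that every node of depth $e$ has grade less than $4^e$.
In particular $j_k<n/m_k$.
By (ii) and the second inclusion, the integer
\[
Q\equiv2^{2cn}\prod_k\floor{n/m_k}!
\]
clears the denominators of $S$.
Since $\sum_kn/m_k\le2n/b$, it has $O(n)$ bits and a short program.
Also $\norm S=O(1)$.
By Corollary~\ref{cor:residue}, it remains to give a short program for $S$.

\lead{The program} For a node $w$, let $M_{w,g}$ be the sum of the ordered products of the $t_{k,j_k}$ over the leaves below $w$, taken over all choices of their indices that give $w$ grade $g$.
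Thus $S=M_{\mathrm{root},0}$.
If $w$ has children $w'$ and $w''$, with the larger leaves below $w''$, then
\begin{equation}\label{eq:split}
M_{w,g}=\sum_{4g\le g'+g''\le4g+3}M_{w'',g''}M_{w',g'} .
\end{equation}
Reserve three matrix registers.
Let $A,B$ be any two of them, and let $W$ be the third.
For $w$ of depth $e$ and $g<4^e$, we construct a piece of program that performs $B:=B\pm M_{w,g}A$ and leaves $A$ and $W$ unchanged.

At a leaf we use (iii), with $O(1)$ scratch registers shared by all leaves.
At an inner node we treat each term $M''M'$ of~\eqref{eq:split} by the four recursive calls of Ben-Or and Cleve~\cite{benor}:
\[
W:=W+M'A;\quad B:=B\pm M''W;\quad W:=W-M'A;\quad B:=B\mp M''W .
\]
Their combined effect is $B:=B\pm M''M'A$.
The call at the root, with $A=I$ and $B=0$, computes $S$.

At depth $e$, the sum~\eqref{eq:split} has at most $4\cdot4^{e+1}$ terms.
One call therefore makes at most $2^{2e+5}$ calls to each child, and a node of depth $e$ is called at most $2^{e^2+4e}$ times in all.
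Only leaves produce instructions.
By~\eqref{eq:cost} and~\eqref{eq:depth}, the length of the program is at most
\[
O(n/b)\sum_{\kappa\ge0}2^{O(\log^2(\kappa+2))-\kappa}=O(n/b).
\]
The same sum shows that writing the leaf programs takes $O(n)$ steps.
Finally, $r\le b+1$, so there are $2^{O(\log^2b)}$ calls altogether.
Each needs $b^{O(1)}$ steps of bookkeeping, for a total of $o(n)$.
\end{proof}

\section{DSM for Entire Holonomic Functions}\label{sec:holonomic}

A function is \emph{holonomic} if it satisfies a linear differential equation with polynomial coefficients.
We consider equations
\begin{equation}\label{eq:ode}
a(z)f^{(d)}+a_{d-1}(z)f^{(d-1)}+\cdots+a_0(z)f=0,\qquad a,a_l\in\gauss[z],\quad a\ne0 .
\end{equation}
The vector $Y\equiv(f,f',\ldots,f^{(d-1)})^{\mathsf T}$ satisfies $aY'=AY$ for a matrix $A$ over $\gauss[z]$.
Let $D\ge1$ bound the degrees of $a$ and $A$.

Taylor expansion at a point $\xi$ introduces powers of $a(\xi)$ into the denominators, which condition (ii) of Theorem~\ref{thm:product} does not allow.
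We avoid them by taking steps of the form $a(\xi)u$.
Define polynomials $q_l$ and polynomial matrices $A_l$ over $\gauss$ by
\[
q(\xi,u)\equiv\frac{a(\xi+a(\xi)u)}{a(\xi)}=1+\sum_{l=1}^Dq_l(\xi)u^l,\qquad A(\xi+a(\xi)u)=\sum_{l=0}^DA_l(\xi)u^l ,
\]
and put $q_{D+1}\equiv0$.
Then $\deg q_l\le Dl$ and $\deg A_l\le D(l+1)$.

If $a(\xi)\ne0$, the function $Z(u)\equiv Y(\xi+a(\xi)u)$ satisfies $q(\xi,u)Z'=A(\xi+a(\xi)u)Z$.
Comparing coefficients gives $Z(u)=\sum_jC_j(\xi)u^j\,Y(\xi)$, where $C_0=I$, $C_j=0$ for $j<0$, and
\begin{equation}\label{eq:rec}
(j+1)C_{j+1}=\sum_{l=0}^D\bigl(A_l-(j-l)q_{l+1}I\bigr)C_{j-l}.
\end{equation}
Induction on $j$ yields two facts.
First, $j!\,C_j$ has entries in $\gauss[\xi]$ of degree at most $Dj$.
Second, $\norm{C_j(\xi)}\le K^j$ whenever $K\ge1$ bounds $\sum_l(\norm{A_l(\xi)}+\abs{q_{l+1}(\xi)})$.

\begin{thm}\label{thm:holonomic}
Let $f$ be an entire solution of~\eqref{eq:ode} whose Taylor coefficients at $0$ lie in $\rats(\iota)$.
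Then $f$ is linear-time at $0$, and at every $z_0$ with $a(z_0)\ne0$.
\end{thm}

\begin{algorithm}[t]
\caption{Mixed-radix DSM that determines a path $\xi_0,\ldots,\xi_r$ toward $x$.}\label{alg:path}
\begin{algorithmic}[0]
\Procedure{DSM\_Path}{$x$}
\State $\xi_0:=$ a nearest point of $\dy_{m_1}$ to $x$
\For{$k:=0,\ldots,r-1$}
\State \{\textbf{Invariant}: $x=\xi_k+a(\xi_k)T_k$, $a(\xi_k)\ne0$, $\abs{T_k}\le2^{-3m_k}$, $\xi_k\in\dy_{m_{k+1}}$\}
\State $u_k:=$ a point of $\dy_{4m_{k+1}}$ within $2^{-3m_{k+1}-1}$ of $T_k$
\State $\xi_{k+1}:=\xi_k+a(\xi_k)u_k$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}
In either case there are $\gamma>0$ and a disc about the point on which $\abs{a(z)}\ge\gamma\abs z^D$.
Let $x\in\dy_n$ lie in the concentric disc of half the radius.
Since $f(0)\in\rats(\iota)$, we may assume $x\ne0$.
Let $\mu$ be the least non-negative integer for which the real or imaginary part of $x$ has magnitude at least $2^{-\mu}$.
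Then $\mu\le n$ and $2^{-\mu}\le\abs x=O(2^{-\mu})$.
Put
\[
\lambda\equiv D+4,\qquad m_0\equiv\max(b,\mu),\qquad m_k\equiv\lambda^km_0,
\]
and let $r\ge1$ be least with $m_r>n$.

\lead{The path} We verify, for large $n$, the invariant of Algorithm~\ref{alg:path} together with $\abs{x-\xi_k}\le1$.
The latter keeps all the $\xi_k$ in a fixed bounded set.

Initially $\abs{\xi_0}\ge2^{-m_0-1}$, so $\abs{a(\xi_0)}\ge2^{-(D+1)m_0}$.
Hence $\abs{T_0}\le2^{-m_1+(D+1)m_0}=2^{-3m_0}$.

Suppose the claims hold for $k$.
Then $\abs{u_k}\le2^{-2m_k}$, and so $\abs{q(\xi_k,u_k)}\ge1/2$.
It follows that $a(\xi_{k+1})=a(\xi_k)q(\xi_k,u_k)\ne0$, that $x-\xi_{k+1}=a(\xi_k)(T_k-u_k)$ has magnitude at most $1$, and that
\[
\abs{T_{k+1}}=\frac{\abs{T_k-u_k}}{\abs{q(\xi_k,u_k)}}\le2^{-3m_{k+1}}.
\]
Moreover, $\xi_{k+1}$ has at most $Dm_{k+1}+4m_{k+1}=m_{k+2}$ fraction bits.
This completes the induction.

As a nonzero element of $\dy_{Dm_{k+1}}$, the number $a(\xi_k)$ has magnitude at least $2^{-Dm_{k+1}}$.
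So $u_k$ can be found from the leading $O(m_k)$ bits of $x$ in $O(m_k)$ steps.
The whole path costs $O(n)$ steps, and $\abs{x-\xi_r}=O(2^{-3n})$.

\lead{The product} With $t_{k,j}\equiv C_j(\xi_k)u_k^j$ and $M_k\equiv\sum_jt_{k,j}$, we have
\[
Y(\xi_r)=M_{r-1}\cdots M_0\,Y(\xi_0).
\]
We check the conditions of Theorem~\ref{thm:product}.
Condition (i) holds because $\norm{t_{k,j}}\le K^j2^{-2jm_k}$ and $K\le2^{m_0}$ for large $n$.
The entries of $j!\,t_{k,j}$ have at most $Djm_{k+1}+4jm_{k+1}=\lambda^2jm_k$ fraction bits, so (ii) holds with $c=\lambda^2$.
For (iii), load $\xi_k$ and $u_k$ with $O(m_k/b)$ instructions, and then run~\eqref{eq:rec} with $O(1)$ instructions per term.
If the pairs $(\xi_k,u_k)$ are stored in order, pair $k$ can be fetched in $O(m_k)$ steps.
The product is therefore obtained with error $O(2^{-n/2})$ in $O(n)$ steps.

\lead{The starting value} Let $h(z)=\sum_jh_jz^j$ be a component of $Y$.
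For large $\abs z$ we have $\norm{A(z)/a(z)}=O(\abs z^D)$.
Gronwall's inequality along rays gives $\abs{h(z)}\le\exp(O(\abs z^{D+1}))$ for $\abs z\ge1$.
Now apply Cauchy's estimate on the circle of radius $n^{1/(D+1)}$.
Since $\abs{\xi_0}=O(2^{-\mu})$, for large $n$ we obtain
\[
\abs{h_j\xi_0^j}\le2^{O(n)}\bigl(\abs{\xi_0}\,2^{-b/(D+1)}\bigr)^j\le2^{O(n)-jm_0/(D+2)}.
\]
So for some $N=O(n/m_0)$, the sum $S_N\equiv\sum_{j\le N}h_j\xi_0^j$ is within $2^{-n}$ of $h(\xi_0)$.

Because $h$ is holonomic over $\rats(\iota)$, its coefficients satisfy a fixed recurrence
\[
p_0(j)h_j=\sum_{l=1}^Ep_l(j)h_{j-l}\qquad(j\ge j_0),
\]
with $p_l\in\gauss[j]$ and $p_0(j)\ne0$ for $j\ge j_0$~\cite{stanley}.
Let $\Delta$ be a common denominator of $h_0,\ldots,h_{j_0-1}$, and put $\Delta_j\equiv\Delta\,p_0(j_0)\cdots p_0(j)$.
Then $\Delta_jh_l\in\gauss$ for $l\le j$.
The quantities
\[
\Delta_j,\quad\Delta_jh_j,\ \ldots,\ \Delta_jh_{j-E+1},\quad\xi_0^j,\quad\Delta_jS_j
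\]
can be advanced from $j-1$ to $j$ with $O(1)$ instructions and no division.
Hence $Q\equiv2^{m_1N}\Delta_N$ and $QS_N$ are values of short programs.
They are Gaussian integers of $O(N(m_1+b))=O(n)$ bits, so Corollary~\ref{cor:residue} yields $Y(\xi_0)$ with error $O(2^{-n})$.

One matrix-vector multiplication now gives $f(x)$ with error $O(2^{-n/2})$.
Running the method at four times the requested precision proves the theorem.
\end{proof}

\section{Application}\label{sec:application}

Let $\mathcal F$ be the smallest class of germs of analytic functions that is closed under composition and under the solution of $G(z,w)=0$ at a simple root, and that contains
\begin{itemize}
\item the rational functions over $\rats(\iota)$, where their denominators do not vanish;
\item the exponential at every point, and each branch of the logarithm at every nonzero point;
\item each function of Theorem~\ref{thm:holonomic}, at every point other than the nonzero roots of its leading coefficient $a$.
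\end{itemize}

\begin{thm}\label{thm:main}
If $f:[-1,1]^s\to\reals$ is analytic and its germ at every point belongs to $\mathcal F$, then $f$ has a real-time DSM.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:closure}, Corollary~\ref{cor:exp}, and Theorem~\ref{thm:holonomic}, $f$ is linear-time at every point of the cube.
By compactness, the cube can be divided into finitely many equal dyadic subcubes, each contained in one of the associated neighborhoods.
A fixed number of leading bits of the argument select the routine to use.
Theorem~\ref{thm:online} now applies.
\end{proof}

\lead{Elementary functions} The theorem covers every real-valued expression built from the variables and constants in $\rats(\iota)$ by arithmetic operations, $\exp$, and continuous branches of $\log$.
The only condition is that no denominator and no argument of a logarithm vanishes on the cube.
Other boxes with rational endpoints are reduced to the cube by scaling.
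This includes $x^y$, and the trigonometric and hyperbolic functions and their inverses, away from poles and branch points.
Sections~\ref{sec:product} and~\ref{sec:holonomic} are not needed for these functions.

\lead{Special functions} A hypergeometric function ${}_pF_q$ with rational parameters and $p\le q$ is entire, and the leading coefficient of its equation is a multiple of a power of $z$.
It therefore belongs to $\mathcal F$ at every point.
So do the error function, the sine integral, the Fresnel integrals, and the Bessel functions $J_\nu$ and $I_\nu$ of integer order.
Inversion adds the inverse error function and Lambert's $W$, away from their branch points.

\lead{Register machines} The first $n$ steps of a real-time DSM involve $n$ cells, whose states fit into a fixed number of $n$-bit registers.
One step is a fixed sequence of bitwise Boolean operations and one-place shifts.
Each function of Theorem~\ref{thm:main} can therefore be computed to $n$ digits with $O(n)$ such instructions, with no multiplier, no barrel shifter, and no further memory.

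\lead{Constants} For constants that are not too well approximated by rationals, the signed digits can be replaced by ordinary ones.

\begin{cor}\label{cor:pi}
Let $\alpha$ be $\pi$, $\mathrm e$, or $\log2$, and let $\beta\ge2$ be an integer.
There is a linear array that starts blank, reads a constant input, and emits in step $i$ the $i$th fraction digit of $\alpha$ in radix $\beta$.
\end{cor}
\begin{proof}
By Corollary~\ref{cor:exp}, $n$ bits of $\alpha$ can be computed in $O(n)$ steps; for $\pi$ use $\log(-1)=\iota\pi$.
There is a constant $\theta$ with $\abs{\alpha-p/q}\ge q^{-\theta}$ for all integers $p$ and $q\ge2$.
For $\pi$ see~\cite{mahler}, and for $\log2$ see~\cite{alladi}; for $\mathrm e$ this follows from Euler's continued fraction.
So $\beta^n\alpha$ is at distance at least $\beta^{-(\theta-1)n}$ from every integer, and $\floor{\beta^n\alpha}$ can be computed exactly in $O(n)$ steps.

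Send the bits of this integer, most significant first, through a pipeline of $n$ finite-state dividers by $\beta$.
After $O(n)$ steps their remainders are the first $n$ fraction digits of $\alpha$.

Now emit one digit every $K$ steps, with the first two digits built in.
While the digits with $2^{k-1}<i\le2^k$ are being emitted, compute the first $2^{k+1}$ digits on other tracks.
For a large constant $K$ they are ready in time, and Lemma~\ref{lem:speed}(b) applies.
\end{proof}

\section{Conclusion}

On a linear array, the functions of Theorem~\ref{thm:main} have the same asymptotic cost as division and square root: one step per digit, storage proportional to the precision, and no table that grows with it.
Theorem~\ref{thm:lower} shows that the storage is optimal, up to a constant factor, for each non-affine function of one variable in this class.

No attempt has been made to keep the cells small.
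The constant arising from Theorem~\ref{thm:product} is especially large, and none of these arrays is proposed for use at floating-point precisions.
The proofs have not been mechanically checked.

Two questions remain open.
The first concerns holonomic functions that are not entire, such as the dilogarithm or a general ${}_2F_1$.
The obstacle is the starting value in Section~\ref{sec:holonomic}, whose series then needs order $n$ terms instead of $n/\log n$.
The second is whether $O(n)$ instructions suffice, without tables, on a machine with a fixed number of registers that can only add, subtract, compare, and shift by one place.
Our method depends on bitwise operations to run many modular computations side by side.

\end{document}
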